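\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\menge}[2]{\big\{{#1} \mid {#2}\big\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{Demiclosedness and Fixed Point Principles\\
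for recurrent families of nonexpansive operators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We consider nonexpansive operators driven by a minimal homeomorphism or flow
of a compact metric space. Our main result is that, on a closed convex subset
of a separable reflexive Banach space, one bounded orbit forces the existence
of a continuous invariant section. No weak continuity, strict convexity or
compactness of the orbit is assumed. The proof reduces the problem to a single
operator on a Bochner space and then invokes the fixed point theorem for
reflexive spaces from a 2026 preprint; under normal structure, Kirk's theorem
suffices. The same reduction treats surjective isometries of separable $L^1$
spaces, which answers a question of Coronel, Navas and Ponce. In separable
uniformly convex spaces, we also extend the demiclosedness principles of
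Browder and Bauschke to recurrent families. Applications are given to almost
periodic evolution equations and to Douglas--Rachford splitting.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{equation}
\text{$X$ is a separable real Banach space and $C\subseteq X$ is nonempty,
closed and convex.}
\end{equation}
An operator is \emph{nonexpansive} if it is $1$-Lipschitz. An operator $F$ on
a Hilbert space is \emph{firmly nonexpansive} if $2F-\Id$ is nonexpansive. We
write $\weakly$ for weak convergence, and $\NN=\{0,1,2,\ldots\}$.

A basic difficulty with nonexpansive operators is that a weak limit of orbits
need not be an orbit.

\begin{example}[Zarantonello \cite{Zara}]\label{ex:Zara}
Let $P$ be the projector onto the unit ball of $\ell_2(\NN)$ and let
$z_n=e_0+e_n$. The orbits $(z_n,Pz_n,P^2z_n,\ldots)$ converge weakly, term by
term, to $(e_0,e_0/\sqrt2,e_0/\sqrt2,\ldots)$, although $Pe_0=e_0$.
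\end{example}

Demiclosedness principles describe situations in which this cannot happen.

\begin{fact}[Browder]\label{f:Browder}
{\rm (See \cite{Browder}.)}
Let $X$ be uniformly convex and let $T\colon C\to C$ be nonexpansive. If
$z_n\in C$, $z_n\weakly z$ and $z_n-Tz_n\to0$, then $Tz=z$.
\end{fact}

\begin{fact}[Bauschke]\label{f:Bauschke}
{\rm (See \cite[Theorem~3.1]{Bauschke}.)}
Let $F_1,\ldots,F_m$ be firmly nonexpansive operators on a Hilbert space.
Suppose that, for all $i$ and $j$, we have $z_{i,n}\weakly z_i$,
$F_iz_{i,n}\weakly x$ and $F_iz_{i,n}-F_jz_{j,n}\to0$, and that
$\sum_i(z_{i,n}-F_iz_{i,n})\to\sum_i(z_i-x)$. Then $F_iz_i=x$ for every $i$.
\end{fact}

In Fact~\ref{f:Browder}, the limiting orbit is constant. We shall see that
Fact~\ref{f:Bauschke} corresponds to a limiting orbit of period two. Bauschke
obtained it by turning the $m$ operators into one operator on the product
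space $X^m$. This paper asks what replaces that device when the operators
recur without ever repeating periodically, as they do under almost periodic
forcing. The setting is as follows.

\begin{definition}
Let $(\Omega,\rho)$ be a nonempty compact metric space. Let $\Gamma$ be a
semigroup with identity $\id$ that acts on $\Omega$ by continuous maps and
\emph{minimally}, i.e., every orbit $\Gamma\omega$ is dense. A
\emph{nonexpansive cocycle} on $C$ is a family of nonexpansive operators
$T^s_\omega\colon C\to C$, where $s\in\Gamma$ and $\omega\in\Omega$, such that
each map $\omega\mapsto T^s_\omega x$ is continuous and
\begin{equation}
T^{\id}_\omega=\Id,\qquad T^{st}_\omega=T^s_{t\omega}T^t_\omega .
\end{equation}
It is \emph{bounded} if $\menge{T^s_{\omega_0}x_0}{s\in\Gamma}$ is bounded for
some $(\omega_0,x_0)\in\Omega\times C$. An \emph{invariant section} is a map
$Z\colon\Omega\to C$ such that
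\begin{equation}
(\forall s\in\Gamma)(\forall\omega\in\Omega)\quad Z(s\omega)=T^s_\omega Z(\omega).
\end{equation}
Continuity refers to the norm unless we say otherwise. We consider two
hypotheses.
\begin{itemize}
\item[(R)] $\Gamma$ acts by homeomorphisms, $\bigcup_{s\in\Gamma}sV=\Omega$ for
every nonempty open set $V$, and $\Gamma$ is \emph{left reversible}, i.e.,
$s\Gamma\cap t\Gamma\neq\varnothing$ for all $s,t\in\Gamma$.
\item[(I)] Every $T^s_\omega$ is an isometry of $C$ onto $C$.
\end{itemize}
\end{definition}

\begin{remark}\label{r:R}
Hypothesis (R) clearly holds when $\Gamma$ is a group. It also holds when
$\Gamma$ is commutative and acts by homeomorphisms, which covers minimal
homeomorphisms ($\Gamma=\NN$) and flows ($\Gamma=\RR_+$). Indeed, the closed
set $F=\Omega\smallsetminus\bigcup_s sV$ satisfies
$(st)^{-1}F\subseteq s^{-1}F\cap t^{-1}F$. If $F\neq\varnothing$, then the
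compact sets $s^{-1}F$ have a common point, whose orbit misses $V$. This
contradicts minimality.
\end{remark}

A continuous invariant section takes the place of a fixed point or a periodic
orbit. Boundedness is necessary for its existence, and the question is whether
it is sufficient. For translations of $\RR$, this is the Gottschalk--Hedlund
theorem \cite{GH}. Coronel, Navas and Ponce \cite{CNP} proved sufficiency for
isometries of Hilbert space, noted that their proof extends to uniformly
convex spaces, and asked about $L^1$. For almost periodic nonexpansive
evolutions, Zhikov \cite{Zhikov} obtained almost periodic solutions in strictly
convex spaces from either a compact trajectory or, if the solution operators
are weakly continuous, a weakly compact one; see also Ishii \cite{Ishii} for
the compact case. Example~\ref{ex:Zara} shows how restrictive weak continuity
is.

The obvious product space, that of continuous maps $\Omega\to X$, is not
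reflexive when $\Omega$ is infinite. An $L^2$ space over an invariant measure
yields only measurable sections, and these can be discontinuous even for
rotations of the plane \cite{Furst}. We construct instead a product space that
is adapted to the given cocycle. It leads to our main results: a bounded
nonexpansive cocycle has a continuous invariant section
\begin{itemize}
\item if $X$ is reflexive and (R) or (I) holds (Theorem~\ref{t:refl});
\item if $C=X$ is an $L^1$ space and (I) holds (Theorem~\ref{t:L1}).
\end{itemize}
The first result uses the fixed point theorem of the preprint \cite{OpenAI} as
a black box. That preprint is not needed when $X$ has normal structure, nor
for the second result.

Section~\ref{s:demi} extends Facts~\ref{f:Browder} and~\ref{f:Bauschke} to
cocycles satisfying (R) in uniformly convex spaces. The main results are proved
in Section~\ref{s:main}, independently of Section~\ref{s:demi}. Applications
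follow in Section~\ref{s:appl}.

\section{A Demiclosedness Principle for Recurrent Families}\label{s:demi}

\begin{fact}[Bruck]\label{f:Bruck}
{\rm (See \cite[Theorem~2.1]{Bruck81}.)}
Let $X$ be uniformly convex and let $M,\eps>0$. Then there is $\delta>0$ with
the following property. If $K\subseteq X$ is closed and convex with
$\diam K\leq M$, if $S\colon K\to X$ is nonexpansive, and if
$x_1,\ldots,x_q\in K$ satisfy $\|x_i-x_j\|-\|Sx_i-Sx_j\|\leq\delta$ for all
$i,j$, then $\|S(\sum_i\lambda_ix_i)-\sum_i\lambda_iSx_i\|\leq\eps$ for all
convex coefficients $\lambda_i$.
\end{fact}

The next result says that a weak limit of orbits is an orbit as soon as it is
recurrent. Only weak convergence is assumed.

\begin{theorem}[Demiclosedness Principle for Recurrent Families]\label{t:demi}
Let $X$ be uniformly convex and let $T$ be a nonexpansive cocycle satisfying
{\rm (R)}. Let $\omega_0\in\Omega$, let $(z_n)_{n\in\NN}$ be a sequence in $C$,
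and let $Z\colon\Omega\to C$ be weakly continuous. Suppose that
\begin{equation}
(\forall s\in\Gamma)\quad T^s_{\omega_0}z_n\weakly Z(s\omega_0).
\end{equation}
Then $Z$ is a continuous invariant section.
\end{theorem}

\begin{proof}
Set $z_n^s=T^s_{\omega_0}z_n$. The sequence $(z_n)$ is bounded, so the sets
$\{z^s_n\mid n\in\NN\}$ have diameters bounded by some $M>0$. Using limits
along a fixed free ultrafilter, set
$D(s)=\lim_n\lim_{n'}\|z_n^s-z_{n'}^s\|$. Then $D(ts)\leq D(s)$.

Let $\eps>0$, take $\delta$ from Fact~\ref{f:Bruck}, and choose $s_0$ with
$D(s_0)<\inf D+\delta$. Let $s\in\Gamma s_0$ and $t\in\Gamma$. Since
$D(s)-D(ts)<\delta$, we can choose $n_1<n_2<\cdots$ inductively so that
\begin{equation}
(\forall i<j)\quad
\|z^s_{n_i}-z^s_{n_j}\|-\|z^{ts}_{n_i}-z^{ts}_{n_j}\|<\delta .
\end{equation}
By Mazur's lemma, $(Z(s\omega_0),Z(ts\omega_0))$ is a norm limit of convex
combinations of the pairs $(z^s_{n_i},z^{ts}_{n_i})$. Fact~\ref{f:Bruck},
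applied to $T^t_{s\omega_0}$, therefore gives
\begin{equation}\label{e:almost}
(\forall t\in\Gamma)(\forall\omega\in\Gamma s_0\omega_0)\quad
\|T^t_\omega Z(\omega)-Z(t\omega)\|\leq\eps .
\end{equation}

Countably many of the closed sets $\menge{\omega}{\|Z(\omega)-x\|\leq\eps}$,
where $x\in C$, cover $\Omega$. By Baire's theorem, one of them contains a
nonempty open set $V$. For the corresponding $x$, \eqref{e:almost} yields
$\|Z(t\omega)-T^t_\omega x\|\leq2\eps$ for $\omega$ in a dense subset of $V$,
and hence for all $\omega\in V$ by weak lower semicontinuity of the norm. Thus
$Z$ is within $2\eps$ of a continuous map on each of the open sets $tV$, and
these cover $\Omega$. As $\eps$ is arbitrary, $Z$ is continuous. Now
\eqref{e:almost} extends to all $\omega\in\Omega$, and invariance follows on
letting $\eps\to0$.
\end{proof}

\begin{remark}
Fact~\ref{f:Browder} is the case in which $\Omega$ is a singleton and
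$\Gamma=\NN$, because $T^kz_n\weakly z$ for every $k$. To recover
Fact~\ref{f:Bauschke} in $X$, let $V$ be the diagonal of $X^m$, let
$F=F_1\times\cdots\times F_m$, write $z_n=(z_{i,n})_i$ and $z=(z_i)_i$, and
identify $x$ with $(x,\ldots,x)$. The vectors $a_n=Fz_n-x$ and $u_n=z_n-z-a_n$
satisfy $P_{V^\perp}a_n\to0$ and $P_Vu_n\to0$. Set $R=2F-\Id$, $y=2x-z$ and
$S(y+h)=z+P_Vh-P_{V^\perp}h$. Then $S$ is an isometry and
\begin{equation}
SRz_n-z_n=-2P_{V^\perp}a_n-2P_Vu_n\to0 .
\end{equation}
Hence the orbits of $z_n$ under $R,S,R,S,\ldots$ converge weakly to
$(z,y,z,y,\ldots)$. Theorem~\ref{t:demi} with $\Omega=\ZZ/2\ZZ$ gives $Rz=y$,
i.e., $Fz=x$. For isometries of Hilbert space, the automatic norm continuity of
weakly continuous invariant sections appears in \cite[Section~4.3.3]{CNP}.
\end{remark}

\begin{example}
Demiclosedness is unavailable in general reflexive spaces. On
$\ell_2(\NN)\times\RR$ with the norm $\max\{\|x\|,|r|\}$, the operator
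$(x,r)\mapsto(x,\|x\|)$ is nonexpansive and fixes every $(e_n,1)$, but it does
not fix their weak limit $(0,1)$.
\end{example}

\section{Fixed Point Principles for Recurrent Families}\label{s:main}

In this section,
\begin{equation}
\text{$T$ is a bounded nonexpansive cocycle on $C$ that satisfies (R) or (I).}
\end{equation}
Take $(\omega_0,\bar x)$ with
$M=\sup_s\|T^s_{\omega_0}\bar x-\bar x\|<+\infty$. Then
$\|T^s_{t\omega_0}\bar x-\bar x\|\leq
\|\bar x-T^t_{\omega_0}\bar x\|+\|T^{st}_{\omega_0}\bar x-\bar x\|\leq2M$.
Since $\Gamma\omega_0$ is dense, it follows that
\begin{equation}\label{e:bound}
(\forall s\in\Gamma)(\forall\omega\in\Omega)(\forall x\in C)\quad
\|T^s_\omega x-\bar x\|\leq\|x-\bar x\|+2M .
\end{equation}
Define the \emph{oscillation} of the orbit of $(\omega,x)$ by
\begin{equation}\label{e:osc}
\osc(\omega,x)=\lim_{\delta\downarrow0}\;
\sup\menge{\|T^t_\omega x-T^{t'}_\omega x\|}
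{t,t'\in\Gamma,\ \rho(t\omega,t'\omega)<\delta}.
\end{equation}
It is finite by \eqref{e:bound}. Each map $(\omega,x)\mapsto T^t_\omega x$ is
continuous, so the supremum in \eqref{e:osc} is lower semicontinuous in
$(\omega,x)$, and $\osc$ is a Borel function. Directly from the definition,
\begin{equation}\label{e:oscprop}
\osc(s\omega,T^s_\omega x)\leq\osc(\omega,x)
\quad\text{and}\quad
\osc(\omega,x)\leq\osc(\omega,y)+2\|x-y\| .
\end{equation}

\begin{lemma}\label{l:zero}
If $\osc(\omega,x)=0$ for some $(\omega,x)$, then $T$ has a continuous
invariant section.
\end{lemma}

\begin{proof}
The map $t\omega\mapsto T^t_\omega x$ is well defined and uniformly continuous
on the dense set $\Gamma\omega$. Its continuous extension satisfies the
invariance equation on $\Gamma\omega$, and hence on $\Omega$.
\end{proof}

The oscillation is controlled by the returns to a single open set. This is the
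only step of the reduction in which (R) or (I) is used.

\begin{lemma}\label{l:return}
Let $V\subseteq\Omega$ be nonempty and open, let $\tau\in\Gamma$, let $y\in C$,
and set
\begin{equation}
m=\sup\menge{\|T^{\tau s}_{\tau\xi}y-y\|}
{\xi\in V,\ s\in\Gamma,\ s\tau\xi\in V}.
\end{equation}
Then $\osc(\omega,y)\leq4m$ for every $\omega\in\tau V$.
\end{lemma}

\begin{proof}
Fix $\omega\in\tau V$. It suffices to find an open cover $(O_r)_{r\in\Gamma}$
of $\Omega$ and continuous maps $\varphi_r\colon O_r\to X$ such that
\begin{equation}\label{e:local}
t\omega\in O_r\quad\Rightarrow\quad\|T^t_\omega y-\varphi_r(t\omega)\|\leq2m .
\end{equation}
Indeed, choose $t_n,t_n'$ with $\rho(t_n\omega,t_n'\omega)\to0$ and
$\|T^{t_n}_\omega y-T^{t'_n}_\omega y\|\to\osc(\omega,y)$. Along a subsequence,
$t_n\omega$ and $t'_n\omega$ converge to a common point of some $O_r$, and
\eqref{e:local} gives $\osc(\omega,y)\leq4m$.

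Suppose that (I) holds. The preimages $O_r=r^{-1}(V)$ cover $\Omega$ by
minimality. Set $\varphi_r(\zeta)=(T^{\tau r}_\zeta)^{-1}y$. This map is
continuous because
$\|\varphi_r(\zeta')-\varphi_r(\zeta)\|=\|y-T^{\tau r}_{\zeta'}\varphi_r(\zeta)\|$.
If $t\omega\in O_r$, then
$\|T^t_\omega y-\varphi_r(t\omega)\|=\|T^{\tau rt}_\omega y-y\|\leq m$.

Suppose that (R) holds. The open sets $O_r=r\tau V$ cover $\Omega$. Set
$\varphi_r(\zeta)=T^r_{r^{-1}\zeta}y$. Let $t\omega=r\omega'$ with
$\omega'\in\tau V$. Choose $a,a'\in\Gamma$ with $t\tau a=r\tau a'$. By (R),
there are $q\in\Gamma$ and $\zeta\in\tau V$ such that
$q\zeta=(\tau a)^{-1}\omega$. Then $\tau aq\zeta=\omega$ and, since $r$ acts
injectively, $\tau a'q\zeta=\omega'$. Thus $aq\zeta$ and $a'q\zeta$ lie in $V$,
so that $T^{\tau aq}_\zeta y$ and $T^{\tau a'q}_\zeta y$ are within $m$ of $y$.
The point
\begin{equation}
T^t_\omega T^{\tau aq}_\zeta y=T^{t\tau aq}_\zeta y
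=T^{r\tau a'q}_\zeta y=T^r_{\omega'}T^{\tau a'q}_\zeta y
\end{equation}
is therefore within $m$ of both $T^t_\omega y$ and
$T^r_{\omega'}y=\varphi_r(t\omega)$.
\end{proof}

Our product space is indexed by
\begin{equation}
\Delta=\{0,1\}^{\NN},\quad\text{equipped with the fair coin-tossing measure $\mu$.}
\end{equation}
Juxtaposition denotes concatenation, $0^k$ and $1^k$ are the constant words of
length $k$, and $[v]$ is the set of sequences that begin with the word $v$. The
\emph{odometer} is the map
\begin{equation}
\theta(1^k0c)=0^k1c\qquad(k\in\NN,\ c\in\Delta).
\end{equation}
Outside a countable set, it is a bijection that preserves $\mu$ and is ergodic.
We write $L^p(\Delta;C)$ for the set of $C$-valued elements of the Bochner
space $L^p(\Delta;X)$.

\begin{theorem}[Product Space Principle]\label{t:product}
Let $T$ be a bounded nonexpansive cocycle satisfying {\rm (R)} or {\rm (I)}.
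Then there are a continuous map $\pi\colon\Delta\to\Omega$ and a sequence
$(s_k)_{k\in\NN}$ in $\Gamma$ such that the following hold for every
$p\in[1,+\infty)$.
\begin{enumerate}
\item[\rm(i)] The formula
\begin{equation}\label{e:bT}
(\bT Y)(\theta b)=T^{s_k}_{\pi(b)}Y(b)\qquad(k\in\NN,\ b\in[1^k0])
\end{equation}
defines a nonexpansive operator $\bT\colon L^p(\Delta;C)\to L^p(\Delta;C)$, and
the constant function $\bar x$ satisfies $\|\bT^n\bar x-\bar x\|\leq2M$ for all
$n\in\NN$.
\item[\rm(ii)] If $\bT$ has a fixed point, then $T$ has a continuous invariant
section.
\end{enumerate}
\end{theorem}

The idea is that a measurable map on $\Delta$ is nearly constant on most of
some cylinder. Up to a small error, there are only countably many ways in which
this can happen. For each of them we reserve one digit of the odometer, and we
let that digit perform a return with almost maximal displacement. A fixed point
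of $\bT$ then forces this displacement to be small.

\begin{proof}
\emph{Step 1: Notation.}
Given $s_0,\ldots,s_{k-1}\in\Gamma$, set
\begin{equation}
\tau_0=\id,\qquad g_j=s_j\tau_j,\qquad\tau_{j+1}=\tau_jg_j\qquad(j<k).
\end{equation}
For $w\in\{0,1\}^k$, set $g^w=g_0^{w_0}g_1^{w_1}\cdots g_{k-1}^{w_{k-1}}$, so
that $g^{0^k}=\id$ and $g^{1^k}=\tau_k$. A word $w=1^j0w'$ has the successor
$w^+=0^j1w'$, and $g^{w^+}=s_jg^w$. Taking successors repeatedly leads from
every word to $1^k$. We may thus define $h^w\in\Gamma$ by $h^{1^k}=\id$ and
$h^w=h^{w^+}s_j$. Then $h^wg^w=\tau_k$ for all $w$; in particular,
$h^{0^k}=\tau_k$.

Let $D$ be a countable dense subset of $C$. Consider the triples $(v,x,\eps)$
consisting of a finite, possibly empty, word $v$, a point $x\in D$ and a
rational $\eps>0$. List them as $(v_k,x_k,\eps_k)_{k\in\NN}$, with repetitions
allowed, so that $v_k$ has length at most $k$. Let $I_k$ be the set of words in
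$\{0,1\}^k$ that begin with $v_k$.

\smallskip
\emph{Step 2: Choice of the returns.}
Set $U_0=\Omega$. Suppose that $s_0,\ldots,s_{k-1}$ and a nonempty open set
$U_k$ have been chosen. By continuity, there are a nonempty open set
$V_k\subseteq U_k$ and points $y_w\in C$ such that
\begin{equation}\label{e:yw}
(\forall w\in I_k)(\forall\xi\in V_k)\quad
\|T^{h^w}_{g^w\xi}x_k-y_w\|\leq\eps_k .
\end{equation}
Call $y\in C$ a \emph{majority point} of stage $k$ if $\|y-y_w\|\leq2\eps_k$
for more than half of the words $w\in I_k$. Any two majority points are within
$4\eps_k$ of each other. Let $\bar y_k$ be a majority point if one exists, and
an arbitrary point of $C$ otherwise. Set
\begin{equation}
m_k=\sup\menge{\|T^{\tau_ks}_{\tau_k\xi}\bar y_k-\bar y_k\|}
{\xi\in V_k,\ s\in\Gamma,\ s\tau_k\xi\in V_k}.
\end{equation}
Admissible pairs $(\xi,s)$ exist by minimality, and $m_k$ is finite by
\eqref{e:bound}. Choose an admissible pair for which the norm exceeds
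$m_k-\eps_k$, and let $s_k$ be its second component. Every sufficiently small
open neighbourhood $U_{k+1}$ of its first component satisfies
\begin{subequations}
\begin{align}
&\overline{U}_{k+1}\cup g_k\overline{U}_{k+1}\subseteq V_k,\label{e:nest}\\
&(\forall w\in\{0,1\}^{k+1})\quad\diam g^w\overline{U}_{k+1}\leq2^{-k},
\label{e:small}\\
&(\forall\xi\in U_{k+1})\quad
\|T^{\tau_ks_k}_{\tau_k\xi}\bar y_k-\bar y_k\|>m_k-\eps_k .\label{e:worst}
\end{align}
\end{subequations}
Fixing such a neighbourhood completes the induction.

\smallskip
\emph{Step 3: The map $\pi$ and the proof of} (i).
Let $b\in\Delta$. By \eqref{e:nest} and \eqref{e:small}, the compact sets
$g^{b_0\cdots b_{k-1}}\overline U_k$ decrease to a single point $\pi(b)$, and
$\pi$ is continuous. For $w\in\{0,1\}^k$ and $c\in\Delta$, the definition gives
\begin{equation}\label{e:pi}
\pi(0^kc)\in V_k\quad\text{and}\quad\pi(wc)=g^w\pi(0^kc).
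\end{equation}
If $b=1^k0c$ and $\xi=\pi(0^{k+1}c)$, then $\pi(b)=\tau_k\xi$ and
$\pi(\theta b)=g_k\xi$. Hence
\begin{equation}\label{e:equiv}
(\forall b\in[1^k0])\quad\pi(\theta b)=s_k\pi(b).
\end{equation}
The function $\bT Y$ in \eqref{e:bT} is measurable, and it lies in
$L^p(\Delta;C)$ by \eqref{e:bound}. Since $\theta$ preserves $\mu$, the
operator $\bT$ is nonexpansive. By \eqref{e:equiv} and the cocycle identity,
almost every value of $\bT^n\bar x$ has the form $T^s_\omega\bar x$. So
\eqref{e:bound} gives $\|\bT^n\bar x-\bar x\|\leq2M$.

\smallskip
\emph{Step 4: Proof of} (ii).
Let $\bT Y=Y$. Iterating \eqref{e:bT} and using \eqref{e:equiv}, we obtain, for
almost every $c\in\Delta$, all $k$ and all $w\in\{0,1\}^k$,
\begin{subequations}
\begin{align}
Y(1^kc)&=T^{h^w}_{\pi(wc)}Y(wc),\label{e:top}\\
Y(1^k1c)&=T^{\tau_ks_k}_{\pi(1^k0c)}Y(1^k0c).\label{e:toptop}
\end{align}
\end{subequations}
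For \eqref{e:toptop}, pass from $1^k0c$ to $0^k1c$ and then use
$h^{0^k}=\tau_k$. By \eqref{e:oscprop} and \eqref{e:equiv}, the finite
measurable function $\psi(b)=\osc(\pi(b),Y(b))$ satisfies
$\psi\circ\theta\leq\psi$ almost everywhere. Since $\psi\circ\theta$ and $\psi$
have the same distribution, they agree almost everywhere. By ergodicity, $\psi$
is almost everywhere equal to a constant $\eta$. In view of
Lemma~\ref{l:zero}, it remains to show that $\eta=0$.

Let $\eps>0$ be rational. For some $x\in D$, the set
$E=\menge{b}{\|Y(b)-x\|\leq\eps}$ has positive measure. Hence there is a word
$v$ with $\mu(E\cap[v])>\frac34\mu([v])$. Choose $k$ such that
$(v_k,x_k,\eps_k)=(v,x,\eps)$. For $i\in\{0,1\}$ and $c\in\Delta$, let
$\alpha_i(c)$ be the proportion of words $w\in I_k$ with $wic\in E$. Then
\begin{equation}
\int_\Delta\frac{\alpha_0+\alpha_1}{2}\,d\mu
=\frac{\mu(E\cap[v])}{\mu([v])}>\frac34 .
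\end{equation}
Thus $\alpha_0(c)>\frac12$ and $\alpha_1(c)>\frac12$ on a set of positive
measure. Choose $c$ in this set such that \eqref{e:top} holds for the tails
$0c$ and $1c$, \eqref{e:toptop} holds, and $\psi(1^k0c)=\eta$. Set
\begin{equation}
Y_i=Y(1^kic)\quad\text{and}\quad\xi_i=\pi(0^kic)\qquad(i=0,1).
\end{equation}
By \eqref{e:pi}, we have $\xi_0,\xi_1\in V_k$, $\xi_0\in U_{k+1}$ and
$\pi(1^k0c)=\tau_k\xi_0$.

If $w\in I_k$ and $wic\in E$, then \eqref{e:top}, \eqref{e:pi} and
\eqref{e:yw} give
\begin{equation}
\|Y_i-y_w\|\leq\|Y(wic)-x\|+\|T^{h^w}_{g^w\xi_i}x-y_w\|\leq2\eps .
\end{equation}
So $Y_0$ and $Y_1$ are majority points of stage $k$. Therefore $\bar y_k$ is
one as well, and $\|Y_i-\bar y_k\|\leq4\eps$ for $i=0,1$. By \eqref{e:toptop},
$Y_1=T^{\tau_ks_k}_{\tau_k\xi_0}Y_0$. Now \eqref{e:worst} yields
\begin{equation}
m_k-\eps<\|T^{\tau_ks_k}_{\tau_k\xi_0}\bar y_k-\bar y_k\|
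\leq\|\bar y_k-Y_0\|+\|Y_1-\bar y_k\|\leq8\eps .
\end{equation}
Finally, by \eqref{e:oscprop} and Lemma~\ref{l:return},
\begin{equation}
\eta=\osc(\tau_k\xi_0,Y_0)\leq\osc(\tau_k\xi_0,\bar y_k)+8\eps
\leq4m_k+8\eps\leq44\eps .
\end{equation}
Since $\eps$ was arbitrary, $\eta=0$.
\end{proof}

\begin{remark}
Building an odometer from nested returns is a classical technique of Glimm
\cite{Glimm} and Effros \cite{Effros}. Miller \cite{Miller} used constructions
of this type to compare Borel and measurable coboundaries for real-valued
cocycles. In the proof above, nonexpansiveness lets us predict the value of an
unknown section at the top of a tower by a majority vote, and the next return
is chosen against that prediction.
\end{remark}

We can now apply fixed point theorems for a single operator.

\begin{fact}\label{f:FPP}
Let $K$ be a nonempty bounded closed convex subset of a real reflexive Banach
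space. Then every nonexpansive operator $K\to K$ has a fixed point.
\end{fact}

For spaces with normal structure, Fact~\ref{f:FPP} is Kirk's theorem
\cite{Kirk}. In full generality, it is the main result of the preprint
\cite{OpenAI}.

\begin{theorem}[Fixed Point Principle in Reflexive Spaces]\label{t:refl}
Let $C$ be a nonempty closed convex subset of a separable reflexive Banach
space $X$. Then every bounded nonexpansive cocycle on $C$ that satisfies
{\rm (R)} or {\rm (I)} has a continuous invariant section.
\end{theorem}

\begin{proof}
Take $\bT$ from Theorem~\ref{t:product} with $p=2$. The space $L^2(\Delta;X)$
is reflexive. The set
\begin{equation}
K=\menge{Y\in L^2(\Delta;C)}{\textstyle\varlimsup_n\|Y-\bT^n\bar x\|\leq2M}
\end{equation}
contains $\bar x$, is bounded, closed and convex, and is mapped into itself by
$\bT$. Apply Fact~\ref{f:FPP} and Theorem~\ref{t:product}(ii).
\end{proof}

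\begin{remark}\label{r:normal}
If $X$ has normal structure, then so does $L^2(\Delta;X)$ by a theorem of Smith
and Turett \cite{ST}. In that case, which includes all uniformly convex and all
finite-dimensional spaces, the proof needs only Kirk's theorem. In general, an
input of the strength of \cite{OpenAI} cannot be avoided: for a singleton
$\Omega$ and $\Gamma=\NN$, Theorem~\ref{t:refl} gives back Fact~\ref{f:FPP} in
separable spaces.
\end{remark}

\begin{corollary}[common fixed points]\label{c:common}
Let $X$ be separable and reflexive, and let $\Gamma$ be a left reversible
semigroup of nonexpansive operators $C\to C$ with a bounded orbit. Then
$\Gamma$ has a common fixed point. In particular, this holds for every group
of surjective isometries of $C$, affine or not, with a bounded orbit.
\end{corollary}

\begin{proof}
Adjoin the identity to $\Gamma$ and apply Theorem~\ref{t:refl} with a singleton
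$\Omega$.
\end{proof}

\begin{remark}
Under normal structure, Corollary~\ref{c:common} is due to Lim \cite{Lim}. For
commuting operators, it follows from Fact~\ref{f:FPP} and Bruck's theorem
\cite{Bruck74}. For groups of weakly continuous isometries, compare
Wi\'snicki's nonlinear Ryll-Nardzewski theorem \cite{Wis}.
\end{remark}

\begin{fact}[Bader--Gelander--Monod]\label{f:BGM}
{\rm (See \cite[Theorem~A]{BGM}.)}
Let $B$ be a nonempty bounded subset of an $L^1$ space. Then some point of the
space is fixed by every surjective isometry of the space that maps $B$ onto
$B$.
\end{fact}

The next result answers the question raised in \cite[Section~2]{CNP}. As there,
the semigroup is arbitrary and acts by continuous maps.

\begin{theorem}[Fixed Point Principle in $L^1$]\label{t:L1}
Let $X=L^1(\nu)$ be separable, with $\nu$ $\sigma$-finite. Then every bounded
cocycle of surjective isometries of $X$ has a continuous invariant section.
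\end{theorem}

\begin{proof}
Hypothesis (I) holds with $C=X$. Take $\bT$ from Theorem~\ref{t:product} with
$p=1$. It is an isometry of $L^1(\Delta;X)=L^1(\mu\otimes\nu)$. As in the proof
of Lemma~\ref{l:return}, each map $(\omega,x)\mapsto(T^s_\omega)^{-1}x$ is
continuous. Moreover,
$\|(T^s_\omega)^{-1}x-\bar x\|=\|x-T^s_\omega\bar x\|\leq\|x-\bar x\|+2M$.
Hence \eqref{e:bT} can be inverted within $L^1(\Delta;X)$, and $\bT$ is
surjective. The set $B=\menge{\bT^n\bar x}{n\in\ZZ}$ is bounded, since
$\|\bT^{-n}\bar x-\bar x\|=\|\bar x-\bT^n\bar x\|$, and $\bT B=B$. Apply
Fact~\ref{f:BGM} and Theorem~\ref{t:product}(ii).
\end{proof}

\section{Applications to evolution equations and Douglas--Rachford splitting}
\label{s:appl}

Let $A$ be an $m$-accretive operator on $X$. For every
$x\in\overline{\dom A}$ and every continuous $g\colon\RR_+\to X$, the problem
$u'+Au\ni g$, $u(0)=x$, has a unique mild solution. If $\tilde u$ is the mild
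solution with data $(\tilde x,\tilde g)$, then
\begin{equation}\label{e:mild}
\|u(t)-\tilde u(t)\|\leq\|x-\tilde x\|+\int_0^t\|g(r)-\tilde g(r)\|\,dr;
\end{equation}
see \cite[Chapter~4]{Barbu}. Almost periodicity is understood in the sense of
Bohr.

\begin{theorem}[almost periodic solutions]\label{t:ap}
Let $X$ be separable and reflexive, let $A$ be $m$-accretive with
$\overline{\dom A}$ convex, and let $f\colon\RR\to X$ be almost periodic. If
\begin{equation}
u'(t)+Au(t)\ni f(t)
\end{equation}
has a bounded mild solution on $\RR_+$, then it has an almost periodic mild
solution on $\RR$ whose frequency module is contained in that of $f$.
\end{theorem}

\begin{proof}
Let $\Omega$ be the closure of the translates $f_t=f(\cdot+t)$ in the supremum
norm. It is compact, and $\Gamma=\RR_+$ acts on it minimally by surjective
isometries. So (R) holds by Remark~\ref{r:R}. For $g\in\Omega$ and
$x\in C=\overline{\dom A}$, let $T^t_gx$ be the value at time $t$ of the mild
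solution with data $(x,g)$. By uniqueness and \eqref{e:mild}, this is a
nonexpansive cocycle, and it is bounded by assumption. Theorem~\ref{t:refl}
provides a continuous invariant section $Z$, and $u(t)=Z(f_t)$ is a mild
solution on $\RR$. Since $Z$ is uniformly continuous, $u(\cdot+t_n)$ converges
uniformly whenever $f(\cdot+t_n)$ does. This gives almost periodicity, by
Bochner's criterion, as well as the inclusion of the modules.
\end{proof}

\begin{remark}
The set $\overline{\dom A}$ is convex whenever $X$ is uniformly convex or $A$
is densely defined. Compared with \cite{Zhikov}, Theorem~\ref{t:ap} requires
neither a compact trajectory, nor weak continuity, nor strict convexity. Some
assumption on $X$ is needed, by a classical example (see \cite{AP}): in $c_0$,
with $A=0$ and $f(t)=(\frac1n\cos\frac tn)_{n\geq1}$, the solutions are
$x+(\sin\frac tn)_{n\geq1}$, and they are bounded but not almost periodic.
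\end{remark}

We conclude with the algorithm that motivated \cite{Bauschke}. Let $X$ be a
separable Hilbert space and let $\sigma$ be a minimal homeomorphism of
$\Omega$. For each $\omega\in\Omega$, let $A_\omega$ and $B_\omega$ be
maximally monotone operators on $X$. Write $J_A=(\Id+A)^{-1}$ and
$R_A=2J_A-\Id$, and assume that
\begin{equation}\label{e:unif}
\text{$J_{A_\omega}$ and $J_{B_\omega}$ are continuous in $\omega$, uniformly
on bounded subsets of $X$.}
\end{equation}
For instance, finitely many pairs of operators may be used in the order given
by a Sturmian or Thue--Morse sequence. The Douglas--Rachford operators
$T_\omega=\frac12(\Id+R_{B_\omega}R_{A_\omega})$ are firmly nonexpansive. They
generate the cocycle $T^n_\omega=T_{\sigma^{n-1}\omega}\cdots T_\omega$. Given
$(\omega_0,z_0)\in\Omega\times X$, set
\begin{equation}
(\forall n\in\NN)\quad\omega_n=\sigma^n\omega_0\quad\text{and}\quad
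z_{n+1}=T_{\omega_n}z_n .
\end{equation}

\begin{corollary}[weak convergence of shadows]\label{c:DR}
In this setting, suppose that $(z_n)_{n\in\NN}$ is bounded. Then there is a
continuous invariant section $Z$ such that
\begin{equation}
z_n-Z(\omega_n)\weakly0\quad\text{and}\quad
J_{A_{\omega_n}}z_n-J_{A_{\omega_n}}Z(\omega_n)\weakly0 .
\end{equation}
\end{corollary}

\begin{proof}
By Theorem~\ref{t:refl}, there is a continuous invariant section $Z_0$. Set
$d_n=z_n-Z_0(\omega_n)$. Firm nonexpansiveness gives
$\|d_{n+1}\|^2+\|d_n-d_{n+1}\|^2\leq\|d_n\|^2$, so $d_{n+1}-d_n\to0$. Let $d$
be a weak cluster point, say $d_{n_j}\weakly d$ and $\omega_{n_j}\to\omega$.
For every $k$, \eqref{e:unif} implies $T^k_\omega z_{n_j}-z_{n_j+k}\to0$, and
hence
\begin{equation}
T^k_\omega z_{n_j}\weakly Z_0(\sigma^k\omega)+d .
\end{equation}
By Theorem~\ref{t:demi}, $Z_0+d$ is invariant. Thus $\|d_n-d\|$ is
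nonincreasing for every weak cluster point $d$, and Opial's lemma \cite{Opial}
shows that there is only one such point. The section $Z=Z_0+d$ satisfies the
first assertion.

For the second, consider any subsequence along which $\omega_n\to\omega$ and
$J_{A_\omega}z_n\weakly x$. By \eqref{e:unif} and compactness, it suffices to
show that $x=J_{A_\omega}z$, where $z=Z(\omega)$. Along this subsequence,
$z_n\weakly z$, $y_n:=R_{A_\omega}z_n\weakly y:=2x-z$, and
\begin{equation}
J_{B_\omega}y_n-J_{A_\omega}z_n=T_\omega z_n-z_n\to v:=Z(\sigma\omega)-Z(\omega).
\end{equation}
The operators $F_1=J_{A_\omega}$ and $F_2=J_{B_\omega}-v$ are firmly
nonexpansive, and
\begin{equation}
(z_n-F_1z_n)+(y_n-F_2y_n)=F_1z_n-F_2y_n\to0=(z-x)+(y-x).
\end{equation}
Fact~\ref{f:Bauschke} now gives $F_1z=x$.
\end{proof}

\begin{remark}
For a singleton $\Omega$, Corollary~\ref{c:DR} is the theorem of Svaiter
\cite{Svaiter}, in the form reproved in \cite{Bauschke}. By
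Remark~\ref{r:normal}, the corollary does not depend on \cite{OpenAI}.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AP} L.\ Amerio and G.\ Prouse, \emph{Almost-Periodic Functions and
Functional Equations}, Van Nostrand Reinhold, 1971.

\bibitem{BGM} U.\ Bader, T.\ Gelander, and N.\ Monod, A fixed point theorem for
$L^1$, \emph{Invent.\ Math.} 189 (2012), 143--148.

\bibitem{Barbu} V.\ Barbu, \emph{Nonlinear Differential Equations of Monotone
Types in Banach Spaces}, Springer, 2010.

\bibitem{Bauschke} H.H.\ Bauschke, New demiclosedness principles for (firmly)
nonexpansive operators, in \emph{Computational and Analytical Mathematics},
Springer, 2013; arXiv:1103.0991.

\bibitem{Browder} F.E.\ Browder, Semicontractive and semiaccretive nonlinear
mappings in Banach spaces, \emph{Bull.\ Amer.\ Math.\ Soc.} 74 (1968), 660--665.

\bibitem{Bruck74} R.E.\ Bruck, A common fixed point theorem for a commuting
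family of nonexpansive mappings, \emph{Pacific J.\ Math.} 53 (1974), 59--71.

\bibitem{Bruck81} R.E.\ Bruck, On the convex approximation property and the
asymptotic behavior of nonlinear contractions in Banach spaces,
\emph{Israel J.\ Math.} 38 (1981), 304--314.

\bibitem{CNP} D.\ Coronel, A.\ Navas, and M.\ Ponce, On bounded cocycles of
isometries over a minimal dynamics, \emph{J.\ Mod.\ Dyn.} 7 (2013), 45--74;
arXiv:1101.3523.

\bibitem{Effros} E.G.\ Effros, Transformation groups and $C^*$-algebras,
\emph{Ann.\ of Math.} 81 (1965), 38--55.

\bibitem{Furst} H.\ Furstenberg, Strict ergodicity and transformation of the
torus, \emph{Amer.\ J.\ Math.} 83 (1961), 573--601.

\bibitem{Glimm} J.\ Glimm, Locally compact transformation groups,
\emph{Trans.\ Amer.\ Math.\ Soc.} 101 (1961), 124--138.

\bibitem{GH} W.H.\ Gottschalk and G.A.\ Hedlund, \emph{Topological Dynamics},
American Mathematical Society, 1955.

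\bibitem{Ishii} H.\ Ishii, On the existence of almost periodic complete
trajectories for contractive almost periodic processes,
\emph{J.\ Differential Equations} 43 (1982), 66--72.

\bibitem{Kirk} W.A.\ Kirk, A fixed point theorem for mappings which do not
increase distances, \emph{Amer.\ Math.\ Monthly} 72 (1965), 1004--1006.

\bibitem{Lim} T.-C.\ Lim, Characterizations of normal structure,
\emph{Proc.\ Amer.\ Math.\ Soc.} 43 (1974), 313--319.

\bibitem{Miller} B.D.\ Miller, Coordinatewise decomposition, Borel cohomology,
and invariant measures, \emph{Fund.\ Math.} 191 (2006), 81--94.

\bibitem{OpenAI} OpenAI, Fixed points of nonexpansive maps in reflexive Banach
spaces, preprint, September 2026, \texttt{github.com/openai/math}.

\bibitem{Opial} Z.\ Opial, Weak convergence of the sequence of successive
approximations for nonexpansive mappings, \emph{Bull.\ Amer.\ Math.\ Soc.} 73
(1967), 591--597.

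\bibitem{ST} M.A.\ Smith and B.\ Turett, Normal structure in Bochner
$L^p$-spaces, \emph{Pacific J.\ Math.} 142 (1990), 347--356.

\bibitem{Svaiter} B.F.\ Svaiter, On weak convergence of the Douglas--Rachford
method, \emph{SIAM J.\ Control Optim.} 49 (2011), 280--287.

\bibitem{Wis} A.\ Wi\'snicki, Around the nonlinear Ryll-Nardzewski theorem,
\emph{Math.\ Ann.} 377 (2020); arXiv:1903.12123.

\bibitem{Zara} E.H.\ Zarantonello, Projections on convex sets in Hilbert space
and spectral theory, in \emph{Contributions to Nonlinear Functional Analysis},
Academic Press, 1971, 237--424.

\bibitem{Zhikov} V.V.\ Zhikov, Monotonicity in the theory of almost periodic
solutions of nonlinear operator equations, \emph{Math.\ USSR-Sb.} 19 (1973),
209--223.

\end{thebibliography}

\end{document}
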